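\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}

\begin{document}

\title{Concentration of the excess risk without convexity in least-squares regression with random design and heteroscedastic noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Existing concentration inequalities for the excess risk of least-squares estimators on general models require convexity. We remove this assumption. When a quadratic empirical process is negligible, the excess risk on an arbitrary model follows a deterministic, non-increasing function of the sample size. It therefore concentrates around a single point for most sample sizes. We show that exceptional sample sizes can occur and that our bound on the fluctuations is of optimal order. The result covers every well-specified model whose sup-norm entropy exponent is less than two, as well as best subset selection with up to $n/\mathrm{polylog}(n)$ variables. It yields the asymptotic optimality, for most sample sizes, of refitted $V$-fold cross-validation among non-convex models. The main tool is an entropy-free Gaussian comparison for suprema of empirical processes, proved by embedding the sample in Wright--Fisher diffusions.

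\textit{keywords}: regression, least-squares, excess risk, non-convex model, concentration inequality, learning curve, Gaussian comparison.

\textit{AMS2000}: 62G08, 62J02, 60E15, 60G15.
\end{abstract}

\section{Introduction}

The classical theory of M-estimation bounds the excess risk from above on essentially any model. To prove that a selection procedure is optimal with leading constant one, more is needed: the excess risk of each candidate should be equivalent to a deterministic quantity. This is how the slope heuristics and $V$-fold penalties were validated for linear models in heteroscedastic regression (\cite{AM09,Arl08,NS17}).

Chatterjee \cite{Cha14} discovered that the loss of least squares concentrates on every convex model in the Gaussian sequence framework. His result was extended to convex penalties and to linear contrasts (\cite{vdGW17,Bel17}). Saumard \cite{Sau17} then reached random design and heteroscedastic noise, by splitting the empirical process into a linear and a quadratic part. Related bounds on the variance of the estimator are in \cite{KPR23}. All these works rely on convexity, or on a second order margin condition that is checked through convexity.

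Many models of interest are not convex: sparse vectors, low-rank matrices, single-index models, compositions of smooth functions. For such models the \emph{empirical} excess risk is known to concentrate (\cite{BM11}). For the true excess risk, there are asymptotic results on unions of linear spaces (\cite{EME24}), and universality results under additional assumptions when the dimension is proportional to the sample size (\cite{MS22}). We know of no general concentration theorem. There is an obvious obstacle, since the estimator may hesitate between two distant parts of the model that have different risks. It is not even true in general that the risk decreases with the sample size (\cite{LVM19}).

In this paper we show that this hesitation can only take place at few sample sizes. To each model we attach a non-increasing function $R$, the risk of least squares in a Gaussian version of the problem. Our main result states that, with high probability,
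\[
R\bigl((1+\eps)n\bigr)-o(\rho)\ \le\ \text{excess risk}\ \le\ R\bigl((1-\eps)n\bigr)+o(\rho),
\]
where $\rho$ is the rate given by the classical theory. A monotone function has few large jumps, so concentration follows for most $n$. For instance, let the response be bounded and let the model be \emph{any} set that contains the regression function $g_*$ and has sup-norm entropy $O(u^{-p})$, $p<2$. Then the least-squares estimator satisfies
\[
\|\hat g_n-g_*\|^2=R(n)+o_{\PP}\bigl(n^{-2/(2+p)}\bigr)
\]
along a set of integers of density one.

The starting point of our strategy is the decomposition used in \cite{Sau17}, where the quadratic process is a remainder. We prove that a small quadratic process also forces the suprema of the linear process to behave like Gaussian ones. This is an analogue for suprema of Raikov's theorem, which links the asymptotic normality of a sum to the law of large numbers for the squares of its terms (\cite{GK54}). In the Gaussian problem, changing the sample size amounts to rescaling the risk, so $R$ is the derivative of a convex function up to sign and a change of variable. This convexity replaces that of the model. We exploit it through an argument familiar in statistical mechanics, which goes back to Griffiths \cite{Gri64}.

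Section \ref{sec:frame} presents the framework, the function $R$ and the Gaussian comparison. Section \ref{sec:main} contains the main result, its sharpness and its applications. All proofs are in Section \ref{sec:proofs}.

\section{Least-squares regression on an arbitrary model}\label{sec:frame}

\subsection{Setting}

We observe i.i.d.\ pairs $Z_i=(X_i,Y_i)$, $1\le i\le n$, with law $P$ and empirical measure $P_n$, where
\[
Y_i=g_*(X_i)+\sigma(X_i)\xi_i,\qquad \E[\xi_i\mid X_i]=0,\quad \E[\xi_i^2\mid X_i]=1 .
\]
Write $\|\cdot\|$ for the norm of $L_2(P^X)$ and $\gamma(g)(x,y)=(y-g(x))^2$. The model is any set $\G\subset L_2(P^X)$ on which $P\gamma(g)$ has a minimizer $g^0$. The estimator $\hat g_n$ is any measurable minimizer of $P_n\gamma(g)$ over $\G$, assumed to exist. In all statements about regression we assume $|Y|\le A_1$ and $\|g^0\|_\infty\le A_2$.

Following \cite{Sau17}, put $\psi(x,y)=-2(y-g^0(x))$. We define the linearized contrast
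\[
f_g=\psi\cdot(g-g^0)+\|g-g^0\|^2 .
\]
Then $Pf_g=P(\gamma(g)-\gamma(g^0))$ is the excess risk of $g$ on the model, and $\hat g_n$ minimizes
\begin{equation}\label{eq:crit}
Q_n(f_g):=P_n\bigl(\gamma(g)-\gamma(g^0)\bigr)=P_nf_g+(P_n-P)(g-g^0)^2 .
\end{equation}
Let $\bar g$ be the projection of $g_*$ on the closed linear span of $\G$, and let $b=\|g^0-\bar g\|^2$. Thus $b=0$ if $g_*\in\G$. Since $Pf_g=\|g-\bar g\|^2-b$, we have
\begin{equation}\label{eq:margin}
\|g-g^0\|^2\le 2Pf_g+4b .
\end{equation}

Our main theorem uses only the following structure. We are given an indexed family $\F\subset L_2(P)$ that contains $0$ and satisfies $Pf\ge0$ for all $f\in\F$, together with a minimizer $\hat f_n$ of a random criterion $Q_n$ on $\F$. In regression, $\F=\{f_g:g\in\G\}$ and $Q_n$ is given by \eqref{eq:crit}. An M-estimator with any other contrast $\gamma$ is obtained with $\F=\{\gamma(g)-\gamma(g^0):g\in\G\}$ and $Q_n=P_n$. We set
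\[
\F_r=\{f\in\F:Pf\le r\},\qquad \mathcal H=\F-\F,\qquad \sd(f)=\Var_P(f)^{1/2}.
\]
We make the usual assumption that all suprema can be computed on countable subfamilies, which is true in the examples below. The letter $c$ denotes a positive constant that may change from line to line, and is absolute unless stated otherwise.

\subsection{The Gaussian learning curve}

Let $G$ be the centered Gaussian process with covariance $\Cov_P(f,f')$, and let
\[
\Psi(v)=\E\sup_{f\in\F}\{G(f)-vPf\},\qquad v>0 .
\]
This function is convex and non-increasing, and it is finite under the conditions of Section \ref{sec:main}. The \emph{Gaussian learning curve} is defined through its right derivative,
\[
R(x)=-\Psi'_+(\sqrt x),\qquad x>0 .
\]
It is non-negative, non-increasing and right-continuous, and
\begin{equation}\label{eq:chord}
R(w^2)\le\frac{\Psi(v)-\Psi(w)}{w-v}\le R(v^2),\qquad 0<v<w .
\end{equation}
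If $\tilde f_x$ minimizes $Pf-x^{-1/2}G(f)$, then $-\E[P\tilde f_x]$ is a subgradient of $\Psi$ at $\sqrt x$. Hence $R(x)=\E[P\tilde f_x]$ at every continuity point of $R$. In regression with $g_*\in\G$, this is the quadratic risk of the minimizer over $\G$ of
\[
\|g-g_*\|^2-2x^{-1/2}W(\sigma g),
\]
where $W$ is a white noise on $L_2(P^X)$. In that case $R$ depends on the noise only through the function $\sigma$.

The first part of the next lemma will take the place of the second order margin condition. The second part shows what convexity adds.

\begin{lemma}\label{lem:curve}
(i) Let $F$ be non-increasing and right-continuous on $[N/2,3N]$, and let $1/N\le\eps\le1/2$. Then
\[
\frac1N\sum_{N\le n<2N}\bigl[F((1-\eps)n)-F((1+\eps)n)\bigr]\le 9\eps\,\bigl[F(N/2)-F(3N)\bigr].
\]
(ii) In regression on a convex model, $x\mapsto x(R(x)+b)$ is non-decreasing.
\end{lemma}

\subsection{The quadratic process controls the Gaussian approximation}

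Let $(Z_i')$ be an independent copy of the sample. We estimate the variance of $h$ from $k$ pairs by
\[
\hat v_k(h)=\frac1{2k}\sum_{i=1}^k\bigl(h(Z_i)-h(Z_i')\bigr)^2 .
\]
For $\delta\ge0$, with the convention $\sup\emptyset=0$, set
\begin{align*}
\Delta_k(\delta)&=\E\sup_{h\in\mathcal H,\ \sd(h)>\delta}\left|\frac{\hat v_k(h)}{\Var_P(h)}-1\right|,
\qquad\quad \eta_n(\delta)=\frac1n\sum_{k=1}^n\Delta_k(\delta)+\frac2{\sqrt n},\\
\omega_n(\delta)&=\E\sup_{h\in\mathcal H,\ \sd(h)\le\delta}(P_n-P)h+\frac1{\sqrt n}\,\E\sup_{h\in\mathcal H,\ \sd(h)\le\delta}G(h).
\end{align*}
So $\eta_n(\delta)$ is the relative size of the quadratic process above the scale $\delta$, and $\omega_n(\delta)$ is the cost of ignoring smaller scales. Note that $\omega_n(0)=0$. Both quantities are unchanged if $\F$ is replaced by $-\F$, and they can only decrease on a subfamily.

\begin{theorem}\label{thm:comp}
Let $\F\subset L_2(P)$ be any countable family, $s=\sup_{f\in\F}\sd(f)$, and $a:\F\to\mathbb R$ any function. Put
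\[
S=\sup_{f\in\F}\{a(f)+(P_n-P)f\},\qquad U(\tau)=\E\sup_{f\in\F}\bigl\{a(f)+\sqrt{\tau/n}\,G(f)\bigr\}.
\]
If $2\eta_n(\delta)\le\theta\le1$, then
\begin{equation}\label{eq:comp}
U(1-\theta)-\mathcal E\le\E S\le U(1+\theta)+\mathcal E,\qquad
\mathcal E=\omega_n(\delta)+9s\sqrt{\frac{\eta_n(\delta)}{\theta n}} .
\end{equation}
Moreover, when $\E S$ is finite,
\begin{equation}\label{eq:fluct}
\E|S-\E S|\le2\omega_n(\delta)+5s/\sqrt n .
\end{equation}
\end{theorem}

The statement involves no entropy, dimension or sup-norm, and no moment beyond the second. By contrast, the Gaussian approximations of maxima in \cite{CCK14,CCKK26}, which aim at their whole distribution, need higher moments, and the sub-Gaussian comparison theorem of \cite{vH25} loses a constant factor.

The proof builds on three known ideas. These are the martingale embeddings of \cite{EMZ20}, the smoothing by the remaining variance used in martingale central limit theorems (\cite{Bol82}), and the soft-max proof of the Sudakov--Fernique inequality (\cite{Cha05}), extended to random metrics on Wiener space in \cite{NPV14}. What we add is an embedding whose bracket is governed by the quadratic process.

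The requirement $\theta\ge2\eta_n$ is of the right order. Take $a=0$ and $\lceil e^{\kappa n}\rceil$ functions that are i.i.d.\ under $P$, bounded and standardized, with third moment $m_3>0$. Hoeffding's inequality gives $\eta_n(0)=O(\sqrt\kappa)$. By Cram\'er's theorem, $\E S$ tends to $\sqrt{2\kappa}\,(1+m_3\sqrt{2\kappa}/6+O(\kappa))$ as $n\to\infty$, whereas $U(1+\theta)$ tends to $\sqrt{2\kappa(1+\theta)}$.

\section{Main result}\label{sec:main}

Our assumptions involve two positive numbers $\rho$ and $B$.

\begin{condition}\label{c:margin}
For all $r\ge\rho$ and $f\in\F_r$, $\Var_P(f)\le Br$.
\end{condition}

\begin{condition}\label{c:local}
For all $r\ge\rho$, $\E\sup_{f\in\F_r}G(f)\le\sqrt{n\rho r}$.
\end{condition}

These are the usual margin relation and the usual fixed point condition on local suprema, so $\rho$ is the classical rate. By \eqref{eq:margin}, Condition \ref{c:margin} holds in regression on every model as soon as $\rho\ge b$, with $B=24(A_1+A_2)^2$. The next condition serves only to obtain exponential tails.

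\begin{condition}\label{c:env}
We have $\rho\le B$, and $\|f-Pf\|_\infty\le B\sqrt{r/\rho}$ for all $r\ge\rho$ and $f\in\F_r$.
\end{condition}

The accuracy of the result is measured by
\[
\alpha_n=\inf_{\delta\ge0}\left\{\eta_n(\delta)+\frac{\omega_n(\delta)}{\rho}\right\}+\sqrt{\frac B{n\rho}},
\qquad
\hat\kappa_n=\sup_{f\in\F}\frac{|Q_n(f)-P_nf|}{\rho+Pf}.
\]
If $Q_n=P_n$ then $\hat\kappa_n=0$. In regression, $\hat\kappa_n$ is the normalized quadratic process of \cite{Sau17}.

\begin{theorem}\label{thm:main}
Assume Conditions \ref{c:margin} and \ref{c:local}. Let $\alpha_n\le\alpha\le1/4$ and $0<\eps\le1/2$. Then $R(n/2)\le c\rho$, and
\begin{equation}\label{eq:main}
R\bigl((1+\eps)n\bigr)-\frac{c\alpha}{\eps}\rho\ \le\ P\hat f_n\ \le\ R\bigl((1-\eps)n\bigr)+\frac{c\alpha}{\eps}\rho
\end{equation}
with probability at least $1-\pi_n(\alpha)$, where $\pi_n(\alpha)=\PP(\hat\kappa_n>\alpha)+c\alpha_n/\alpha$. If Condition \ref{c:env} also holds, one may take
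\[
\pi_n(\alpha)=\PP(\hat\kappa_n>\alpha)+\exp(-n\rho\alpha^2/B).
\]
\end{theorem}

In particular, more data cannot hurt at first order. If the theorem applies at two sample sizes with $(1+\eps)n'\le(1-\eps)n$, then $P\hat f_n\le P\hat f_{n'}+2c\alpha\rho/\eps$ with high probability. Concentration around a single point takes the following form.

\begin{corollary}\label{cor:most}
Assume that Theorem \ref{thm:main} applies to every $n\in[N,2N)$ with the same $\rho$ and $\alpha$, and let $q\in[\alpha,1]$. Then, for all these $n$ except at most $qN$ of them,
\begin{equation}\label{eq:most}
\PP\Bigl(\bigl|P\hat f_n-R(n)\bigr|>c\rho\sqrt{\alpha/q}\Bigr)\le\pi_n(\alpha).
\end{equation}
In regression on a convex model with $b\le\rho$, inequality \eqref{eq:most} holds with $q=1$ for every $n$.
\end{corollary}

We give two families of examples. In the first one, the quadratic process is automatically negligible.

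\begin{corollary}\label{cor:entropy}
Fix $P$ and a model $\G$ that contains $g_*$. Assume that, for some $A>0$ and $p\in(0,2)$ and for all $u>0$, $\G$ can be covered by $\exp(Au^{-p})$ sup-norm balls of radius $u$. Then there is a deterministic set of integers of density one along which
\[
n^{2/(2+p)}\bigl(\|\hat g_n-g_*\|^2-R(n)\bigr)\longrightarrow0\quad\text{in probability.}
\]
Suppose in addition that the exponent $p$ is attained at $g_*$, in the sense that
\[
\liminf_{r\to0}\,r^{p/4-1/2}\,\E\sup_{f\in\F_r}G(f)>0 .
\]
Then $R(n)\asymp n^{-2/(2+p)}$, and $\|\hat g_n-g_*\|^2/R(n)\to1$ in probability along the same set.
\end{corollary}

The entropy assumption holds for every subset of a H\"older ball of smoothness greater than $d/2$ on $[0,1]^d$. It also holds for single-index models on a bounded domain whose link function lies in a H\"older ball of smoothness greater than $1/2$. The second family is high-dimensional.

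\begin{corollary}\label{cor:union}
Let $\G$ be any subset of a union of linear spaces $E_1,\dots,E_L$ of dimension at most $D$. Assume that $\sigma\ge\sigma_{\min}>0$ and that $\|u\|_\infty\le A_\infty\|u\|$ on each $E_l+E_{l'}$. Put $\Lambda=A_\infty^2\ln(2LD)$. If the sub-Gaussian bound $\|u\|_{\psi_2}\le A_3\|u\|$ also holds on these sums, one may take $\Lambda=A_\infty^2+\ln L$ instead. Here $c$ may depend on $A_1,A_2,A_3$ and $\sigma_{\min}$.

Let $\rho\ge b$ satisfy Condition \ref{c:local}, which is always the case if $\rho\ge b+c(D+\ln L)/n$. Then, for $t\ge1$, Theorem \ref{thm:main} holds with $\pi_n(\alpha)\le2e^{-t}$ for
\[
\alpha=c\left(\sqrt{\frac{\Lambda\ln(en)+A_\infty^2t}{n}}+\sqrt{\frac t{n\rho}}\right),
\]
provided that $\alpha\le1/4$. If $\G$ is the whole union and each $E_l$ has dimension $D$, then
\begin{equation}\label{eq:lower}
R(x)+b\ge\frac{D^2}{c\,(D+\ln L)\,x},\qquad x>0 .
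\end{equation}
\end{corollary}

For $L=1$ and $A_\infty^2=O(D)$, the error in \eqref{eq:most} is $o(b+D/n)$ whenever $1\ll D\ll n/\ln^2n$, for an arbitrary subset of the space. In \cite{Sau17}, the subset is a sup-norm ball and $D\le\sqrt n/\ln n$.

Consider next the selection of the best $D$ covariates among $N^{O(1)}$, for $n\in[N,2N)$. Assume that the covariates are bounded and jointly sub-Gaussian, with $2D$-sparse eigenvalues bounded away from zero. Then $A_\infty^2=O(D)$ and $\Lambda=O(D\ln N)$, and \eqref{eq:lower} allows us to take $\rho=O((R(3N)+b)\ln^2N)$. With $t=3\ln N$ we get $\alpha=O((\sqrt{D/N}+D^{-1/2})\ln N)$. Hence, if
\begin{equation}\label{eq:range}
\ln^{10}N\ll D\ll N/\ln^{10}N,
\end{equation}
then $\|\hat g_n-\bar g\|^2/(R(n)+b)\to1$ in probability for all but $o(N)$ values of $n$. No sparsity of the signal is required.

The exceptional sample sizes and the square root in \eqref{eq:most} are both unavoidable.

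\begin{proposition}\label{prop:sharp}
Let $D$ be large and let $N\ge N_0(D)$. There exist a law $P$ and two models containing $g_*$ to which Theorem \ref{thm:main} applies for all $n\in[N,2N)$ and $1\le t\le D/c$, with $\rho=cD/N$, $\alpha\asymp\sqrt{t/D}$ and $\pi_n(\alpha)\le2e^{-t}$, and which have the following properties.

(i) On the first model, at $n=N$, the excess risk takes each of the values $0$ and $4D/N$ with probability at least $0.4$.

(ii) On the second model, for every $n\in[N,2N)$ and every real $z$,
\[
\PP\left(\bigl|P\hat f_n-z\bigr|\ge\frac{1}{2D^{1/4}}\cdot\frac DN\right)\ge0.1 .
\]
\end{proposition}

Some control of the quadratic process is also needed. Let $X$ be uniform on $N$ points, $Y$ an independent random sign and $\G=[-1,1]^N$. Conditions \ref{c:margin}--\ref{c:env} hold with constant $\rho$ and $B$ for $n\in[N,2N)$. A proportion close to $e^{-n/N}$ of the points is not observed, so the excess risks of the empirical minimizers fill an interval of about that length, for every such $n$. Our results do not cover interpolating regimes of this kind. They are also uninformative when $R(n)$ is negligible compared with $\rho\sqrt\alpha$.

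We finally turn to model selection. General oracle inequalities for cross-validation concern estimators trained on a part of the sample (\cite{VDL06}). They can fail for the estimator refitted on the whole sample, which is the one used in practice (\cite{LM12}). Theorem \ref{thm:main} links the two.

For each $N$, let $(\G_m)_{m\in\mathcal M}$ be a finite collection of models, with projections $g^0_m$ and learning curves $R_m$. Write $\ell(g)=\|g-g_*\|^2$ and $\bar R_m=R_m+\ell(g_m^0)$. Split a sample of size $n$ into $V$ blocks whose sizes differ by at most one. Let $\hat g_m^{(j)}$ be the least-squares estimator on $\G_m$ computed without block $j$, and $P^{(j)}$ the empirical measure of that block. Let $\hat m$ minimize $\sum_jP^{(j)}\gamma(\hat g_m^{(j)})$, and let $\hat g_m$ be the estimator computed on the whole sample. We assume that each model either is bounded by $A_2$ in sup-norm, or satisfies $\|g-g^0_m\|_{\psi_2}\le A_3\|g-g^0_m\|$. The constants $A_1,A_2,A_3$ do not depend on $N$.

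\begin{corollary}\label{cor:cv}
Assume that each $\G_m$ satisfies Conditions \ref{c:margin}--\ref{c:env} for all $n\in[N/2,2N]$, with parameters $B_m\ge1$ and $\rho_m$, where $\max_m\rho_m=O(1)$. Assume that there are numbers $\alpha$, $t$ and $H\ge2$ such that, for all these $m$ and $n$,
\[
\alpha_n\le\alpha,\qquad n\rho_m\alpha^2\ge B_mt,\qquad\PP(\hat\kappa_n>\alpha)\le e^{-t},\qquad\rho_m\le H\bar R_m(3N).
\]
Suppose that $V\alpha H\to0$, $V/\ln H\to\infty$ and $t-\ln(V|\mathcal M|)\to\infty$ as $N\to\infty$. Then, uniformly over all but $o(N)$ values of $n\in[N,2N)$,
\[
\frac{\ell(\hat g_{\hat m})}{\min_{m\in\mathcal M}\ell(\hat g_m)}\longrightarrow1\quad\text{in probability.}
\]
\end{corollary}

In the best subset example we can take $H=O(\ln^2N)$ and $V=\lceil\ln N\rceil$. For most sample sizes, cross-validation therefore makes an asymptotically optimal choice of the number of variables within the range \eqref{eq:range}.

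\section{Proofs}\label{sec:proofs}

\subsection{Proofs related to Section \ref{sec:frame}}

\begin{proof}[Proof of Lemma \ref{lem:curve}]
(i) The $n$-th term is the mass that the measure $-dF$ gives to $((1-\eps)n,(1+\eps)n]$. A point $x\le3N$ belongs to at most $1+2\eps x/(1-\eps^2)\le9\eps N$ of these intervals.

(ii) We have
\[
\Psi(1/\tau)-b/\tau=\E\sup_{g\in\G}\bigl\{G(\psi\cdot(g-g^0))-\|g-\bar g\|^2/\tau\bigr\}.
\]
On the convex hull of finitely many elements of $\G$, the expression in braces is jointly concave in $(g,\tau)$, so its supremum over $g$ is concave in $\tau$. Letting the hull increase, we see that the left-hand side is concave. Its left derivative at $\tau=x^{-1/2}$ is $x(R(x)+b)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:comp}]
\textbf{Step 1: reductions.} By monotone convergence we may assume that $\F$ is finite. Go through its elements by decreasing value of $a$, and keep an element if its $\sd$-distance to all those already kept exceeds $\delta$. Each $f$ is then within distance $\delta$ of a kept element $f'$ with $a(f')\ge a(f)$. Restricting to the kept elements $f_1,\dots,f_J$ thus lowers $S$ by a non-negative variable of mean at most $\omega_n(\delta)$. It lowers $U(1-\theta)$ by at most $\omega_n(\delta)$ and does not increase $U(1+\theta)$.

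It is therefore enough to treat $\{f_1,\dots,f_J\}$ with $\delta=0$, and we may assume $J\ge2$. Write $\Delta_k$ and $\eta\le\eta_n(\delta)$ for the quantities attached to this family. Subtract $f_1$ from each function. This leaves $\E S$ and $U$ unchanged, and changes $S$ by a variable of standard deviation at most $s/\sqrt n$. We now have $f_1=0$ and $\bar s:=\max_j\sd(f_j)\le2s$.

For $\beta>0$ and $x\in\mathbb R^J$, let $\phi(x)=\beta^{-1}\ln\sum_je^{\beta x_j}$. Put $x_0=(\sqrt n\,a(f_j))_j$ and
\[
F(\tau,x)=\E\,\phi\bigl(x+\sqrt\tau\,(G(f_j))_j\bigr),\qquad
S_\beta=\phi\bigl(x_0+\sqrt n\,((P_n-P)f_j)_j\bigr).
\]
We will prove that, whenever $\eta<\theta\le1$,
\begin{gather}
\Var(S_\beta)\le2(1+\eta)\bar s^2,\label{eq:var}\\
F(1-\theta,x_0)-\mathcal E'\le\E S_\beta\le F(1+\theta,x_0)+\mathcal E',\qquad
\mathcal E'=\bigl(\sqrt2+\sqrt{2+2\eta}\bigr)\,\bar s\,\sqrt{\frac\eta{\theta-\eta}} .\label{eq:goal}
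\end{gather}
The theorem follows by letting $\beta\to\infty$ and dividing by $\sqrt n$, because $\eta\le\theta/2\le1/2$, $2\sqrt2(\sqrt2+\sqrt3)<9$ and $2\sqrt3+1<5$.

Since $\sd(f_j-f_l)>0$ for $j\ne l$, all the quantities in \eqref{eq:var} and \eqref{eq:goal} are continuous in $(f_j)\in L_2(P)^J$. By approximating the $f_j$ with simple functions, we may assume that $P$ lives on a finite set.

\textbf{Step 2: the variance.} The gradient of $\phi$ is a probability vector. Let $\bar f$ be the convex combination of the $f_j$ given by this gradient at the point defining $S_\beta$. By convexity of $\phi$, replacing $Z_i$ by $Z_i'$ lowers $S_\beta$ by at most $n^{-1/2}(\bar f(Z_i)-\bar f(Z_i'))$. The Efron--Stein inequality gives
\[
\Var(S_\beta)\le2\,\E\,\hat v_n(\bar f)\le2\,\E\max_j\hat v_n(f_j)\le2(1+\Delta_n)\bar s^2 .
\]
As $\hat v_k$ is the average of its leave-one-out versions, $\Delta_k$ is non-increasing in $k$. Hence $\Delta_n\le\eta$, which proves \eqref{eq:var}.

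\textbf{Step 3: the embedding.} Let $(\mu_t)_{t\ge0}$ be the Wright--Fisher diffusion without mutation or selection, started at $P$ (\cite[Chapter 10]{EK86}). This is a continuous process of probability measures on our finite set. For all $h$ and $h'$, the process $\mu_th$ is a martingale and $d\langle\mu h,\mu h'\rangle_t=\Cov_{\mu_t}(h,h')\,dt$. It follows that $\frac d{dt}\E[\mu_th\,\mu_th']=P(hh')-\E[\mu_th\,\mu_th']$, that is,
\begin{equation}\label{eq:pair}
\E[\mu_t\otimes\mu_t]=e^{-t}P\otimes P+(1-e^{-t})P^{\rm diag},
\end{equation}
where $P^{\rm diag}$ is the law of $(Z_1,Z_1)$. The bounded martingale $\mu_t$ converges. By \eqref{eq:pair} its limit is a Dirac mass, located at a point with law $P$.

Take independent copies $\mu^1,\dots,\mu^n$ and set
\[
x_t=x_0+\frac1{\sqrt n}\sum_{i=1}^n\bigl((\mu^i_t-P)f_j\bigr)_j,\qquad
\Gamma_t(h)=\frac1n\sum_{i=1}^n\Var_{\mu_t^i}(h).
\]
Then $\phi(x_\infty)$ has the law of $S_\beta$, and we identify the two. Define
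\[
\epsilon_t=\max_{j\ne l}\left|\frac{\Gamma_t(f_j-f_l)}{\Var_P(f_j-f_l)}-e^{-t}\right|,\qquad I_t=\int_0^t\epsilon_v\,dv .
\]
We claim that
\begin{equation}\label{eq:budget}
\E I_\infty\le\eta .
\end{equation}
Fix $t$. Given the diffusions, draw independent pairs $(\zeta_i,\zeta_i')$ from $\mu^i_t\otimes\mu^i_t$. Then $\Gamma_t(h)$ is the conditional mean of $(2n)^{-1}\sum_i(h(\zeta_i)-h(\zeta_i'))^2$. Unconditionally, the pairs are i.i.d.\ with law \eqref{eq:pair}, and diagonal pairs contribute nothing. As a process in $h$, this sum therefore has the law of $(K_t/n)\hat v_{K_t}(h)$, where $K_t$ is an independent binomial variable with parameters $(n,e^{-t})$. By Jensen's inequality,
\[
\E\epsilon_t\le\sum_{k=1}^n\PP(K_t=k)\frac kn\Delta_k+\E\left|\frac{K_t}n-e^{-t}\right| .
\]
The last term is at most $e^{-t/2}/\sqrt n$, and
\[
\int_0^\infty\PP(K_t=k)\,dt=\binom nk\int_0^1y^{k-1}(1-y)^{n-k}\,dy=\frac1k .
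\]
Integrating over $t$ gives \eqref{eq:budget}.

\textbf{Step 4: comparison.} The function $F$ is $C^{1,2}$ on $[0,\infty)\times\mathbb R^J$, with bounded derivatives. Like that of $\phi$, its gradient in $x$ is a probability vector. Its Hessian has zero row sums, and $q_{jl}:=-\partial_j\partial_lF\ge0$ for $j\ne l$. For every symmetric matrix $C$ we thus have
\[
\sum_{j,l}C_{jl}\,\partial_j\partial_lF=\sum_{j<l}q_{jl}\,(C_{jj}+C_{ll}-2C_{jl}).
\]
In particular, the heat equation reads $\partial_\tau F=\frac12\sum_{j<l}q_{jl}\Var_P(f_j-f_l)$. For an adapted, absolutely continuous process $\tau_t\ge0$, It\^o's formula gives
\begin{equation}\label{eq:ito}
dF(\tau_t,x_t)=dM_t+\frac12\sum_{j<l}q_{jl}\bigl[\Gamma_t(f_j-f_l)+\dot\tau_t\Var_P(f_j-f_l)\bigr]dt .
\end{equation}
Here $M$ is a martingale with $M_0=0$. Since the gradient is a probability vector and $f_1=0$,
\[
d\langle M\rangle_t\le\max_j\Gamma_t(f_j)\,dt\le(e^{-t}+\epsilon_t)\bar s^2\,dt .
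\]
We stop all processes at $T=\inf\{t:I_t\ge\theta\}$. Then $\E M_T=0$ and $\E M_T^2\le(1+\theta)\bar s^2\le2\bar s^2$. On the event $\Omega=\{I_\infty<\theta\}$ we have $T=\infty$, and $\PP(\Omega^c)\le\eta/\theta$ by \eqref{eq:budget}.

For the upper bound, take $\tau_t=e^{-t}+\theta-I_t$. It is positive before $T$, and $\dot\tau_t=-e^{-t}-\epsilon_t$, so the drift in \eqref{eq:ito} is non-positive. By Jensen's inequality $\phi\le F(\tau,\cdot)$. Hence
\[
S_\beta\le F(1+\theta,x_0)+M_T\quad\text{on }\Omega .
\]
Integrating over $\Omega$, we obtain
\begin{align*}
\PP(\Omega)\bigl(\E S_\beta-F(1+\theta,x_0)\bigr)&\le\Cov(M_T-S_\beta,\mathbf 1_\Omega)\\
&\le\bigl(\sqrt2+\sqrt{2+2\eta}\bigr)\bar s\sqrt{\PP(\Omega)\PP(\Omega^c)},
\end{align*}
which gives the upper bound in \eqref{eq:goal}.

For the lower bound, take $\tau_t=e^{-t}-\theta+I_t$ until it first vanishes, and $\tau_t=0$ afterwards. In the first phase $\dot\tau_t=-e^{-t}+\epsilon_t$, and in the second $\dot\tau_t=0$. The drift is non-negative in both. On $\Omega$ the second phase is reached, so that
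\[
S_\beta=F(0,x_\infty)\ge F(1-\theta,x_0)+M_T\quad\text{on }\Omega .
\]
The same integration gives the lower bound in \eqref{eq:goal}.
\end{proof}

\subsection{Proofs related to Section \ref{sec:main}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $\delta$ such that $\eta_n(\delta)+\omega_n(\delta)/\rho\le\alpha_n$, and note that $B/n\le\alpha_n^2\rho$. Let $r_j=2^jc_0\rho$ for $j\ge0$, where $c_0\ge64$ is an absolute constant chosen in Step 2. Set $t=n\rho\alpha^2/B\ge1$. For $\lambda\in[1/2,3/2]$, put
\begin{gather*}
\Phi(\lambda)=\frac{\Psi(\lambda\sqrt n)}{\sqrt n},\qquad
\Phi_0(\lambda)=\E\sup_{f\in\F_{r_0}}\left\{\frac{G(f)}{\sqrt n}-\lambda Pf\right\},\\
\hat\Phi(\lambda)=\sup_{f\in\F_{r_0}}\{(P-P_n)f-\lambda Pf\}.
\end{gather*}

\textbf{Step 1: localization of the Gaussian problem.} Let $W_j=n^{-1/2}\sup_{\F_{r_j}}G$. Condition \ref{c:local} gives $\E W_j\le\sqrt{\rho r_j}\le r_j/8$. Gaussian concentration and Condition \ref{c:margin} give $\E(W_j-\E W_j)^4\le c(Br_j/n)^2$. On $\F_{r_j}\setminus\F_{r_{j-1}}$ we have $\lambda Pf\ge r_j/4$, while the supremum defining $\Phi_0$ is non-negative. Therefore
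\begin{equation}\label{eq:gloc}
0\le\Phi(\lambda)-\Phi_0(\lambda)\le\sum_{j\ge1}\E\Bigl(W_j-\frac{r_j}4\Bigr)_+\le c\sum_{j\ge1}\frac{(Br_j/n)^2}{r_j^3}\le c\alpha_n\rho .
\end{equation}
The same computation, started from a larger radius, shows that $\Psi(v)<\infty$ for all $v>0$. It also follows that $0\le\Phi(\lambda)\le c\rho$. By \eqref{eq:chord} with $v=\sqrt n/2$ and $w=\sqrt{n/2}$, we get $R(n/2)\le c\rho$.

\textbf{Step 2: localization of the estimator.} Let $S_j^\pm=\sup_{\F_{r_j}}\pm(P_n-P)f\ge0$. Apply Theorem \ref{thm:comp} to $\pm\F_{r_j}$, with $a=0$ and $\theta=1$. This gives, with $c$ independent of $c_0$,
\[
\E S_j^\pm\le c\sqrt{\rho r_j},\qquad\E|S_j^\pm-\E S_j^\pm|\le7\alpha_n\sqrt{\rho r_j}.
\]
Let $\Omega_1$ be the event that $S_j^\pm\le r_j/16$ for all $j$ and both signs. For $c_0$ large we have $\E S^\pm_j\le r_j/32$, and Markov's inequality gives $\PP(\Omega_1^c)\le c\alpha_n\sum_j2^{-j/2}\le c\alpha_n$.

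Suppose now that Condition \ref{c:env} holds. By symmetrization and contraction,
\begin{equation}\label{eq:weak}
\E\sup_{f\in\F_{r_j}}P_n(f-Pf)^2\le Br_j+cB\sqrt{r_j/\rho}\ \E(S_j^++S_j^-)\le cBr_j .
\end{equation}
Apply Theorem \ref{thm:tal} below with $t+j+2\le(j+3)t$ in place of $t$, and use $Bt/n\le\rho$. With probability at least $1-e^{-t-j-2}$,
\[
S^\pm_j\le c\left(\sqrt{\rho r_j}+\sqrt{\frac{Br_j(j+3)t}n}+B\sqrt{\frac{r_j}\rho}\,\frac{(j+3)t}n\right)\le c(j+3)\sqrt{\rho r_j}.
\]
For $c_0$ large, this is at most $r_j/16$ for all $j$. In this case $\PP(\Omega_1^c)\le e^{-t}/2$.

On $\Omega_1$, every $f\in\F$ satisfies $|(P_n-P)f|\le Pf/8+r_0/16$. If also $\hat\kappa_n\le\alpha\le1/4$, then
\[
\tfrac78P\hat f_n-\tfrac1{16}r_0-\tfrac14(\rho+P\hat f_n)\le Q_n(\hat f_n)\le Q_n(0)\le\tfrac14\rho ,
\]
so that $\hat f_n\in\F_{r_0}$. On $\F_{r_0}$ we have $|Q_n(f)-P_nf|\le2\alpha r_0$. Since $\hat\Phi(1)=\sup_{\F_{r_0}}(-P_nf)$, it follows that $-P_n\hat f_n\ge\hat\Phi(1)-4\alpha r_0$. Evaluating at $\hat f_n$ the expression that defines $\hat\Phi(\lambda)$, we get
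\begin{equation}\label{eq:tangent}
\hat\Phi(\lambda)\ge-P_n\hat f_n+(1-\lambda)P\hat f_n\ge\hat\Phi(1)+(1-\lambda)P\hat f_n-4\alpha r_0 .
\end{equation}

\textbf{Step 3: comparison of $\hat\Phi$ and $\Phi$.} Apply Theorem \ref{thm:comp} to $-\F_{r_0}$, with $a(-f)=-\lambda Pf$ and $\theta=2\alpha_n$. Then $U(1)=\Phi_0(\lambda)$, and
\[
|U(1\pm\theta)-U(1)|\le\frac\theta{\sqrt n}\,\E\sup_{\F_{r_0}}|G|\le2\theta\sqrt{\rho r_0}.
\]
Together with \eqref{eq:gloc}, this yields
\[
|\E\hat\Phi(\lambda)-\Phi(\lambda)|\le c\alpha_n\rho,\qquad\E|\hat\Phi(\lambda)-\E\hat\Phi(\lambda)|\le c\alpha_n\rho .
\]
By Markov's inequality, with probability at least $1-c\alpha_n/\alpha$,
\begin{equation}\label{eq:three}
|\hat\Phi(\lambda)-\Phi(\lambda)|\le c\alpha\rho\qquad\text{for }\lambda\in\{\sqrt{1-\eps},\,1,\,\sqrt{1+\eps}\}.
\end{equation}
Under Condition \ref{c:env}, the functions $h=Pf-f-\lambda Pf$, $f\in\F_{r_0}$, are bounded by $cB$. They satisfy $\E\sup_hP_nh^2\le cB\rho$, by \eqref{eq:weak} and $\rho\le B$. As $\sqrt{B\rho t/n}+Bt/n\le2\alpha\rho$, Theorem \ref{thm:tal} shows that \eqref{eq:three} then holds with probability at least $1-3e^{-t-2}\ge1-e^{-t}/2$.

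\textbf{Step 4: conclusion.} Inequalities \eqref{eq:tangent} and \eqref{eq:three} give
\[
(1-\lambda)P\hat f_n\le\Phi(\lambda)-\Phi(1)+c\alpha\rho,\qquad\lambda=\sqrt{1\pm\eps}.
\]
By \eqref{eq:chord}, $\Phi(\lambda)-\Phi(1)\le(1-\lambda)R(\lambda^2n)$ for both values of $\lambda$. Dividing by $1-\lambda$, whose absolute value is at least $\eps/3$, we obtain the two sides of \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:most}]
Take $\eps=\sqrt{\alpha q}$, which lies in $[1/N,1/2]$ because $\alpha\ge\alpha_N\ge2/\sqrt N$. Since $R(N/2)\le c\rho$, Lemma \ref{lem:curve}(i) and Markov's inequality show that
\[
R((1-\eps)n)-R((1+\eps)n)\le c\eps\rho/q
\]
for all but at most $qN$ values of $n$. As $R(n)$ lies between these two values of $R$, \eqref{eq:most} follows from \eqref{eq:main}. In the convex case, Lemma \ref{lem:curve}(ii) bounds the same difference by $3\eps(R(n)+b)\le c\eps\rho$ for every $n$.
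\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:entropy}]
Here constants may depend on $P$ and $\G$. Let $n\in[N,2N)$ and $s_k=k^{-1/(2+p)}$. Let $\mathcal K$ be the union of the classes $\G-\G$ and $\psi\cdot(\G-\G)$. The functions of the second class are centered, and they coincide with the elements of $\mathcal H$ up to additive constants. The class $\mathcal K$ is bounded and has sup-norm entropy $O(u^{-p})$ as $u\to0$. Put $\mathcal K_s=\{h\in\mathcal K:Ph^2\le s^2\}$ and, with independent random signs $\iota_i$,
\[
d(s)=\sup_{h\in\mathcal K_s}\|h\|_{L_\infty(P)},\qquad
\mathbf E_k(s)=\E\sup_{h\in\mathcal K_s}\Bigl|\frac1k\sum_{i=1}^k\iota_ih(Z_i)\Bigr| .
\]
Since $\mathcal K$ is totally bounded in $L_\infty(P)$, a sequence in $\mathcal K$ that tends to $0$ in $L_2(P)$ also does so in $L_\infty(P)$. Thus $d$ is bounded and $d(s)\to0$ as $s\to0$.

Dudley's bound gives $\E\sup_{\mathcal K_s}G\le cs^{1-p/2}$. Conditions \ref{c:margin} and \ref{c:local} therefore hold with $B=c$ and $\rho=cs_N^2$. The bracketing maximal inequality \cite[Lemma 3.4.2]{VW96} gives
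\begin{equation}\label{eq:brack}
\mathbf E_k(s)\le c\left(\frac{s^{1-p/2}}{\sqrt k}+\frac{d(s)s^{-p}}k\right).
\end{equation}
Using it at $s\vee s_k$, we get $\mathbf E_k(s)\le c(s^{1-p/2}k^{-1/2}+s_k^2)$. As $2/(2+p)<1$, it follows that for all $x>0$,
\[
\mathbf E_n(xs_N)+\frac1n\sum_{k=1}^n\mathbf E_k(xs_N)\le c\,(x^{1-p/2}+1)s_N^2 .
\]
By symmetrization and contraction, the expected suprema over $\mathcal K_s$ of $|\hat v_k(h)-\Var_P(h)|$ and of $|(P_k-P)h^2|$ are at most $c\,d(s)\mathbf E_k(s)$. Fix $\vartheta\in(0,1)$ and put $x_j=2^j\vartheta$. Summing over dyadic shells, we obtain
\[
\eta_n(\vartheta s_N)+\E\hat\kappa_n\le\frac2{\sqrt N}+c\sum_{j\ge0}d(x_js_N)\bigl(x_j^{-1-p/2}+x_j^{-2}\bigr).
\]
This tends to $0$ as $N\to\infty$, by dominated convergence. Moreover, by \eqref{eq:brack},
\[
\omega_n(\vartheta s_N)/\rho\le c\bigl(\vartheta^{1-p/2}+d(\vartheta s_N)\vartheta^{-p}\bigr).
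\]
Let $N\to\infty$ and then $\vartheta\to0$. Since $N\rho\to\infty$, we find that $\alpha_n$ and $\E\hat\kappa_n$ tend to $0$ uniformly in $n\in[N,2N)$. Choose $\alpha\to0$ so slowly that $\max_n\pi_n(\alpha)\to0$. Corollary \ref{cor:most}, applied with $q=\sqrt\alpha$ on each block $[2^i,2^{i+1})$, proves the first claim.

For the second claim, let $\nu=(2-p)/(2+p)$. Step 1 of the proof of Theorem \ref{thm:main} gives $\Psi(v)\le cv^{-\nu}$ and $R(v^2)\le cv^{-1-\nu}$ for large $v$. On the other hand, $\Psi(v)\ge\E\sup_{\F_r}G-vr$ for every $r$. Taking for $r$ a small multiple of $v^{-4/(2+p)}$ gives $\Psi(v)\ge v^{-\nu}/c$. Now \eqref{eq:chord}, with $w$ a large multiple of $v$, gives $R(v^2)\ge v^{-1-\nu}/c$. Since $1+\nu=4/(2+p)$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:union}]
By \eqref{eq:margin}, $\|g-g^0\|^2\le4(\rho+Pf_g)$. Hence Conditions \ref{c:margin} and \ref{c:env} hold with $B=c(1+\rho+A_\infty\sqrt\rho)$. As $A_\infty\ge1$, we have $B/\rho\le c(1/\rho+A_\infty^2)$.

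Let $\Xi$ be the supremum of $G(\psi u)$ over the unit balls of all the spaces $E_l+E_{l'}$. Gaussian concentration and a union bound give $\E\Xi^2\le cD'$, where $D'=D+\ln L$. Since $G(f_g)\le\Xi\|g-g^0\|$, Condition \ref{c:local} holds when $\rho\ge b+cD'/n$.

Fix $E=E_l+E_{l'}$. The sup-norm assumption implies $\dim E\le A_\infty^2$. Conditioning on $X$ shows that $\Var_P(\psi u)\ge4\sigma_{\min}^2\|u\|^2$. Equip $E$ with the Euclidean norm $\sd(\psi u)$. The random linear form
\[
u\mapsto\bigl((\psi u)(Z_1)-(\psi u)(Z_1')\bigr)/\sqrt2
\]
is then isotropic, with norm at most $cA_\infty$, and $\hat v_k(\psi u)$ is its empirical second moment. We apply the matrix Bernstein inequality or, under the sub-Gaussian assumption, the bound for sub-Gaussian sample covariances (\cite[Theorems 5.29 and 5.39]{Ver12}). After a union bound over $(l,l')$ we get, with probability at least $1-e^{-t}$,
\[
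\sup_{h\in\mathcal H,\ \sd(h)>0}\left|\frac{\hat v_k(h)}{\Var_P(h)}-1\right|\le c\left(\sqrt{\frac{\Lambda+A_\infty^2t}k}+\frac{\Lambda+A_\infty^2t}k\right).
\]
The same argument for the form $u\mapsto u(X_1)$ and the norm $\|\cdot\|$ gives the same bound on $\hat\kappa_n$, with $k=n$. Integrating the tail and averaging over $k$, we find $\eta_n(0)\le c(\sqrt{\Lambda/n}+\Lambda\ln(en)/n)$. The stated $\alpha$ therefore satisfies $\alpha\ge\alpha_n$, $n\rho\alpha^2\ge Bt$ and $\PP(\hat\kappa_n>\alpha)\le e^{-t}$.

It remains to prove \eqref{eq:lower}. On a space $E_l$ that contains $g^0$, we have $Pf_g=\|g-g^0\|^2$. Maximizing over this space gives $\Psi(v)\ge c_1D/v$ with $c_1=\sigma_{\min}^2$. By \eqref{eq:margin}, for some $c_2\ge c_1$,
\[
\Psi(w)\le\E\sup_{r\ge0}\bigl\{\Xi(\sqrt{2r}+2\sqrt b)-wr\bigr\}\le c_2D'/w+c_2\sqrt{bD'} .
\]
Let $v=\sqrt x$. If $c_2\sqrt{bD'}\ge c_1D/(4v)$, then $b\ge D^2/(cD'x)$. Otherwise take $w=4c_2D'v/(c_1D)$. Then \eqref{eq:chord} gives $R(x)\ge c_1D/(2vw)\ge D^2/(cD'x)$.
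\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Let $X$ be uniform on $2D$ points and let $Y$ be an independent random sign, so that $g_*=0$. Write $L_2(P^X)=E_0\oplus E_1$, an orthogonal sum of two spaces of dimension $D$. Take $\G=N^{-1/2}\Theta$, where $\Theta$ is the union of $\{0\}$ and of finitely many centered spheres of $E_0$ or $E_1$. Corollary \ref{cor:union}, with $L=1$ and $A_\infty^2=2D$, gives the stated $\rho$ and $\alpha$ for large $N$.

Let $N\to\infty$ with $n/N\to y\in[1,2]$. By the central limit theorem, the criterion $u\mapsto NQ_n(f_{u/\sqrt N})$ converges in law, uniformly on $\Theta$, to
\[
u\mapsto\|u\|^2-2y^{-1/2}\langle W_0+W_1,u\rangle,
\]
where the $W_i$ are independent standard Gaussian vectors of $E_i$. Put $z_i=y^{-1/2}\|W_i\|$. The minimum of the limit on the sphere of radius $r$ of $E_i$ is $(r-z_i)^2-z_i^2$. The events considered below are strict inequalities between such minima. By the portmanteau theorem and a subsequence argument, it suffices to bound their probabilities in the limit, uniformly in $y$.

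(i) Let $\Theta$ consist of $0$ and the sphere of radius $2\sqrt D$ of $E_0$, and let $y=1$. The minimizer lies on the sphere if $\|W_0\|^2>D$, and it is $0$ if $\|W_0\|^2<D$. Both probabilities tend to $1/2$ as $D\to\infty$.

(ii) Let $h=D^{1/4}$. For each integer $k$ with $0\le kh\le2\sqrt D$, include in $\Theta$ the sphere of radius $kh$ of $E_{k\bmod2}$. With probability tending to one as $D\to\infty$, both $z_i$ belong to $[0.6\sqrt D,1.1\sqrt D]$. The minimum over $\Theta\cap E_i$ then lies in $[-z_i^2,-z_i^2+h^2]$, and it is attained only at radii larger than $\sqrt D/2$.

Since $y\le2$, the global minimizer belongs to $E_i$ whenever $\|W_i\|^2-\|W_{1-i}\|^2>2\sqrt D$. For each $i$, the probability of this event tends to $\PP(\mathcal N(0,1)>1)>0.15$. Two radii of opposite parities, both larger than $\sqrt D/2$, have squares that differ by at least $h\sqrt D=D^{3/4}$. An open interval of that length therefore misses $NP\hat f_n$ on at least one of the two events.
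\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cv}]
Take $\eps=1/(3V)$. We have $\eps\to0$, and $\eps N\to\infty$ because $V\alpha\to0$ and $\alpha\ge N^{-1/2}$. For large $N$, the training sizes $n_j$ thus satisfy
\[
(1-5\eps)n\le(1-\eps)n_j\le(1+\eps)n_j\le(1-\eps)n .
\]
The remainder in \eqref{eq:main} is at most $cV\alpha H\bar R_m(3N)=o(\bar R_m(3N))$. Write $\lesssim$ for an inequality up to a factor $1+o(1)$ that is uniform in $m$ and $n$, and put $L_m=V^{-1}\sum_j\ell(\hat g_m^{(j)})$. Apply Theorem \ref{thm:main} to each model, on the whole sample and on the $V$ training samples. With probability at least $1-2(V+1)|\mathcal M|e^{-t}$, for all $m$,
\begin{equation}\label{eq:chain}
\bar R_m((1+\eps)n)\lesssim\ell(\hat g_m)\lesssim\bar R_m((1-\eps)n)\lesssim L_m\lesssim\bar R_m((1-5\eps)n),
\end{equation}
and all the $\ell(\hat g_m^{(j)})$ are bounded by a constant.

Let $g\in\G_m$ with $\ell(g)=O(1)$. In the bounded case, $g-g_*$ is bounded. In the sub-Gaussian case, it is the sum of the bounded function $g^0_m-g_*$, whose $L_2$ norm is at most $\sqrt{\ell(g)}$, and of a function whose $\psi_2$ norm is at most $2A_3\sqrt{\ell(g)}$. In both cases $P|\gamma(g)-\gamma(g_*)|^k\le k!\,c^k\ell(g)$ for all $k\ge2$, with $c$ independent of $N$ and $m$. We apply Bernstein's inequality conditionally on each training sample. Outside a further event of probability at most $2V|\mathcal M|e^{-t}$, for all $m$ and $j$,
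\[
\bigl|(P^{(j)}-P)\bigl(\gamma(\hat g_m^{(j)})-\gamma(g_*)\bigr)\bigr|\le\alpha\,\ell(\hat g_m^{(j)})+\frac{cVt}{\alpha n}.
\]
Let $R_*=\min_m\bar R_m$. The last term is at most $cV\alpha\min_m\rho_m\le cV\alpha HR_*(3N)=o(R_*(3N))$. Hence $L_{\hat m}\lesssim\min_mL_m$, and \eqref{eq:chain} gives
\[
\frac{\ell(\hat g_{\hat m})}{\min_m\ell(\hat g_m)}\lesssim\frac{R_*((1-5\eps)n)}{R_*((1+5\eps)n)} .
\]
Finally, $\bar R_m(N/2)\le c\rho_m+\ell(g_m^0)\le cH\bar R_m(3N)$ for all $m$, so $R_*(N/2)\le cHR_*(3N)$. By Lemma \ref{lem:curve}(i) with $F=\ln R_*$, the logarithm of the last ratio has average $O(V^{-1}\ln H)=o(1)$ over $n\in[N,2N)$. It is therefore $o(1)$ for all but $o(N)$ values of $n$.
\end{proof}

We close with the concentration inequality used above. It follows from \cite[Theorem 1.4]{Tal96} and the bound $\ln(1+y)\ge y/(1+y)$. The functions are not required to be centered.

\begin{theorem}[Talagrand]\label{thm:tal}
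Let $\mathcal K$ be a countable class of functions bounded by $K$ in absolute value. Put $S=\sup_{h\in\mathcal K}P_nh$ and $v=\E\sup_{h\in\mathcal K}P_nh^2$. Then, for all $t\ge1$,
\[
\PP\left(|S-\E S|>c\left(\sqrt{\frac{vt}n}+\frac{Kt}n\right)\right)\le e^{-t}.
\]
\end{theorem}

\end{document}
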